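# A Zero–One Law for Gradient Training of Fully Expressive Quantum Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum generative adversarial network (QuGAN) is trained by gradient descent–ascent on two circuits, and its loss is not convex-concave in them. Simulations suggest that training succeeds for pure target states and fails for mixed ones. We prove this dichotomy for fully expressive circuits that simultaneously follow exact, unitarily invariant gradients, with a small positive step size independent of the number $N$ of qubits. From Haar-random circuits, training converges to a Nash equilibrium with probability one if the target is pure, and with probability zero if it is mixed. For a pure target, a random generator with $0$ or $N$ ancillas and a fixed initial discriminator reach infidelity $\varepsilon$ in $\mathcal O(N+\log(1/\varepsilon))$ rounds with high probability. We deduce that ordinary parameter updates learn any pure state, with high probability, on explicit circuits of size $\mathrm{poly}(2^N/\varepsilon)$. We also obtain an exact asymptotic criterion for pure-state entanglement. The convergence proof rests on an indefinite quadratic form that increases during training, whatever the generator does.

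## I. Introduction

Quantum generative adversarial learning reproduces an unknown state through a zero-sum game [1], [2]. A generator prepares a state, and a discriminator tries to tell that state from the target. The loss is affine in the state and in the measurement, so an equilibrium exists, and at equilibrium the generator outputs the target.

Du, Hsieh and Tao [3] pointed out that this argument does not explain how a QuGAN learns. The players update circuits, and the convex-concave structure is lost in those variables. They proposed a matrix multiplicative weights algorithm that works with density matrices instead. For circuits, they proposed using convergence to equilibrium as a test of pure-state entanglement, and supported the proposal numerically. Other simulations show a consistent pattern: gradient training learns pure states [4], [5] but cycles around mixed states, even with overparameterized circuits [5].

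We prove that purity decides convergence. Our model is the overparameterized limit, in which each player can move in every direction of its unitary group. Gradients are exact, updates are simultaneous, and the step size is below a constant that depends only on the ratio of the two learning rates. No averaging, regularization or optimism is used. The main results are as follows.

- **Pure targets are learned.** For any number of ancillas and any ratio of learning rates, training converges to a Nash equilibrium from almost every initialization. If the initial generated state has full rank, it converges for every nondegenerate initial discriminator (Theorem 1).

- **The number of rounds is linear in $N$.** Let the discriminator start from the effect $I/12$, and let the generator be Haar-random with $0$ or $N$ ancillas. With high probability, a pure target is learned to infidelity $\varepsilon$ in $\mathcal O(N+\log(1/\varepsilon))$ rounds of constant length (Theorem 4).

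- **Mixed targets are not learned to equilibrium.** For every mixed target, the initializations that converge to a Nash equilibrium form a null set. For a full-rank target, even the generated state alone almost never converges to the target (Theorem 5).

- **Applications.** Training on one half of a bipartite pure state converges almost surely if the state is a product, and almost never if it is entangled (Corollary 6). The guarantee for pure targets transfers to ordinary gradient descent–ascent, with inexact gradients, on explicit circuits of size $\mathrm{poly}(2^N/\varepsilon)$ (Theorem 7).

Fully expressive circuits have exponentially many parameters, so the bound on rounds is not a bound on running time.

### A. Related Works

The closest work is that of Braccia, Caruso and Banchi [5]. They observed the dichotomy numerically and analyzed divergence for one highly mixed qubit in Bloch coordinates. Niu et al. [6] showed that alternating best responses can oscillate even for a pure target. For variational zero-sum games, Do, Aldridge and Nguyen [7] prove approximate stationarity, and note that it does not imply proximity to an equilibrium. Global guarantees are known for algorithms that update density matrices by mirror steps or projections [8]–[10]. We know of no earlier global convergence theorem for a QuGAN in which both circuits follow their gradients.

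For one player, our dynamics is Brockett's double-bracket flow [11]. You, Chakrabarti and Wu [12] obtained it as the limit of overparameterized variational eigensolvers. Against a moving opponent, the generator's update is Oja's flow, which can have linear regret [13]. The usual passage from no-regret learning to equilibrium is therefore unavailable.

We borrow three general ideas. Monotone indefinite forms come from the work of Potapov and Wojtkowski [14]. Avoidance of unstable fixed points follows [15], with the slice reduction of Krupa [16]. The outward spiral of simultaneous updates near mixed equilibria is familiar from classical games [17].

Section II defines the training process. Sections III and IV treat pure and mixed targets. Section V gives the applications, and Section VI concludes. The proofs are in the supplemental materials (SM).

## II. QuGANs and their gradient training

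We use the architecture of [3]. The target $\rho$ is a state on $N\ge1$ qubits, and $d=2^N$. The generator prepares $\Psi=U_G|0\rangle$ on $N+N_a$ qubits and outputs $\sigma=\operatorname{Tr}_a\Psi\Psi^\dagger$. The discriminator appends a qubit in state $|0\rangle$, applies $U_D$ and measures that qubit. Its effect for the outcome "True" is
$$D=(I\otimes\langle0|)\,P_D\,(I\otimes|0\rangle),\qquad P_D=U_D^\dagger(I\otimes|1\rangle\langle1|)U_D .$$
The generator maximizes, and the discriminator minimizes, the classification error
$$\mathcal L=\tfrac12-\tfrac12\operatorname{Tr}DQ,\qquad Q=\rho-\sigma .$$
A pair $(\sigma,D)$ is a Nash equilibrium exactly when $\sigma=\rho$ and $D\rho=\|D\|\rho$.

In the bi-invariant metric of the unitary group, gradient ascent on $\operatorname{Tr}\Pi H$ moves a projector $\Pi$ by $\dot\Pi=[[H,\Pi],\Pi]$. The generator has $(\Pi,H)=(\Psi\Psi^\dagger,D\otimes I)$. The discriminator has $(\Pi,H)=(P_D,Q\otimes|0\rangle\langle0|)$. Let $\kappa>0$ be the ratio of their learning rates.

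In one *round*, each player follows its gradient for time $\eta$ against the strategy that its opponent held at the start of the round. A bar denotes a value at the start of the current round. Compressing the equation for $P_D$ to the ancilla state $|0\rangle$ gives
$$\dot\Psi=\kappa(\bar D\otimes I-\operatorname{Tr}\sigma\bar D)\Psi,\qquad \dot D=D\bar Q(I-D)+(I-D)\bar QD. \tag{1}$$
To first order in $\eta$, a round is one simultaneous gradient step. We also allow $\eta=0$, meaning the gradient flow obtained by deleting the bars.

An *initialization* is a pair $(\Psi_0,D_0)$ with $0\prec D_0\prec I$. "Almost every" refers to surface measure times Lebesgue measure. Independent Haar-random $U_G$ and $U_D$ give an absolutely continuous initialization.

The matrix $W=D(I-D)^{-1}$ satisfies
$$\dot W=\bar QW+W\bar Q. \tag{2}$$
Hence $0\prec D\prec I$ at all times. Since $\operatorname{Tr}\bar Q=0$, the determinant of $W$ is conserved.

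Throughout, $c$, $C$, the threshold $\eta_0<1$, and the constants in $\mathcal O(\cdot)$ are positive and depend only on $\kappa$. The values of $c$ and $C$ may change between occurrences.

## III. Convergence for pure targets

Let $\rho=ee^\dagger$, and let $F=\langle e,\sigma e\rangle$ be the fidelity.

**Theorem 1.** *Let $\rho$ be pure, $N_a\ge0$ and $0\le\eta\le\eta_0$. For almost every initialization, and for every initialization with $\sigma_0\succ0$, the pair $(\sigma,D)$ converges to a Nash equilibrium and $\int_0^\infty(1-F)\,dt<\infty$.*

To explain the proof, decompose the players with respect to $\mathbb Ce\oplus e^\perp$:
$$\sigma=\begin{pmatrix}F&\xi^\dagger\\ \xi&\sigma_\perp\end{pmatrix},\qquad D=\begin{pmatrix}B&h^\dagger\\ h&D_\perp\end{pmatrix}.$$
Put $u=1-F$, $f=2F-1$ and $b=2B-1$. Define the Schur complement
$$D'=D-D\rho D/B=0\oplus(D_\perp-hh^\dagger/B)\succeq0 .$$

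Purity enters through the reflection $J=2\rho-I$. For every generated state,
$$JQ+QJ=2(u\oplus\sigma_\perp)\succeq0. \tag{3}$$
The linear flow generated by $Q$ therefore increases the indefinite form $J$. This constrains the discriminator, regardless of how the generator moves.

**Lemma 2.** *Let $\rho$ be pure. Let $\lambda_0$ be the unique positive eigenvalue of $W_0^{1/2}JW_0^{1/2}$.*

*(a) If $\lambda_0\exp(2\int_0^t\bar u)>1$, then $B(t)>1/2$. Once $B>1/2$, this holds at all later times.*

*(b) If $B(t_1)>1/2$, then $\int_{t_1}^\infty\operatorname{Tr}\bar\sigma D'\,dt\le\ln\det(I+W_0)$.*

*(c) If $D_0\preceq I/2$, then $D_\perp\preceq I/2$ and $\|D'\|\le\|D_0\|$ at all times.*

Part (b) says that the generator can collect only a finite total reward from $D'$. Up to that reward, we can construct an increasing potential. For $b>0$, set $\theta=1/(1+\kappa)$ and
$$V=\begin{cases}\dfrac f{2\kappa}+\dfrac b2,&f\le b,\\[2mm] \dfrac{1+\kappa}{2\kappa}\,f^{\theta}b^{1-\theta},&f\ge b.\end{cases}$$
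The two branches agree to first order at $f=b$. Also define
$$w=\operatorname{Re}\langle h,\xi\rangle,\qquad A=u(F+1-B),\qquad E=A+|h|^2 .$$

**Lemma 3.** *There is $\nu=\nu(\kappa)>0$ such that, for pure $\rho$, $0\le\eta\le\eta_0$ and $B>1/2$,*
$$\frac d{dt}(V+\nu w)\ \ge\ cE+\frac A6-2F\min\{\operatorname{Tr}\sigma D',\operatorname{Tr}\bar\sigma D'\}.$$

Together, the lemmas make $E$ integrable, so $F\to1$ or $F\to0$. In the second case, the discriminator separates the two states perfectly and both gradients vanish. We show that this outcome is exceptional. The lemmas are proved in SM(A) and SM(B), and Theorem 1 in SM(C).

A simple initialization gives a rate. The effect $D_0=I/12$ is produced by one rotation of the discriminator's ancilla.

**Theorem 4.** *Let $\rho$ be pure, $0\le\eta\le\eta_0$, $D_0=I/12$ and $0<F_0\le c$. Suppose that either*

*(i) $\sigma_0$ is pure and $\ell=\ln(1/F_0)$, or*

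*(ii) $\sigma_0\succ0$ and $\ell=\ln(1/\lambda_{\min}(\sigma_0))$.*

*Then, for all $t\ge0$,*
$$1-F(t)\le e^{C\ell-ct}\qquad\text{and}\qquad F(t)\le F_0e^{Ct}.$$
*In particular, let $U_G$ be Haar-random, $N_a\in\{0,N\}$ and $\eta=\eta_0$. With probability $1-\mathcal O(2^{-N})$, infidelity $\varepsilon$ is reached in $\mathcal O(N+\log(1/\varepsilon))$ rounds.*

A random generator has $\mathbb EF_0=2^{-N}$. The second inequality therefore shows that the linear dependence on $N$ is tight for this process. The proof is in SM(D).

## IV. Non-convergence for mixed targets

The conclusion of Theorem 1 fails for every other target.

**Theorem 5.** *Let $\operatorname{rank}\rho\ge2$, $N_a\ge0$ and $0<\eta\le\eta_0$. For almost every initialization, the iterates $(\sigma,D)$ do not converge to a Nash equilibrium. If $\rho\succ0$, then for almost every initialization the generated states do not converge to $\rho$.*

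Equilibria with $0<\|D\|<1$ are unstable, because two eigenvectors of $\rho$ support a growing oscillation. This argument does not cover saturated equilibria, where $\|D\|\in\{0,1\}$. We prove that those cannot be limits at all. The details are in SM(E).

Theorems 1 and 5 give the zero–one law. For Haar-random circuits and $0<\eta\le\eta_0$,
$$\Pr[\text{training converges to a Nash equilibrium}]=\begin{cases}1,&\rho\text{ pure},\\ 0,&\rho\text{ mixed}.\end{cases}$$

## V. Applications

**Entanglement.** The test in [3] restricts the generator to product states, so that convergence should signal separability. A bipartite pure state is a product exactly when its marginal is pure. The zero–one law therefore gives such a criterion with an unrestricted generator acting on one party.

**Corollary 6.** *Train (1) from Haar-random circuits, with $0<\eta\le\eta_0$, on one marginal of a bipartite pure state. Training converges to a Nash equilibrium with probability one if the state is a product, and with probability zero if it is entangled.*

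This criterion is asymptotic and gives no bound on the number of copies.

**Purified access.** Suppose that a unitary preparing a purification of $\rho$ is available, as in Theorem 2 of [3]. Let both players act on the purifying register as well. The target is then pure, and Theorems 1 and 4 apply. Discarding that register does not decrease fidelity, so gradient training learns mixed states too in this access model.

**Parameterized circuits.** For a register of qubits, let
$$U(\boldsymbol\vartheta)=\prod_{l=1}^L\prod_P e^{-i\vartheta_{l,P}P},$$
where $P$ runs over all Pauli strings in a fixed order. Each factor compiles into $\mathcal O(N)$ single-qubit and CNOT gates.

Take $U_G=U(\boldsymbol\theta)U_0$ on $N$ qubits, with $U_0$ Haar-random. Take $U_D^\dagger=U(\boldsymbol\gamma)R_0$ on $N+1$ qubits, where the ancilla rotation $R_0$ gives $D_0=I/12$. Start from $\boldsymbol\theta=0$, $\boldsymbol\gamma=0$ and update simultaneously:
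$$\boldsymbol\theta\leftarrow\boldsymbol\theta+\frac{2\tau}{dL}\nabla_{\boldsymbol\theta}\mathcal L,\qquad \boldsymbol\gamma\leftarrow\boldsymbol\gamma-\frac{\tau}{dL}\nabla_{\boldsymbol\gamma}\mathcal L. \tag{4}$$

**Theorem 7.** *For $0<\varepsilon<1$, there are $L$, $T$, $1/\tau$ and $1/\zeta$, all at most $\mathrm{poly}(2^N/\varepsilon)$, with the following property. For every pure target, $T$ steps of (4) give fidelity at least $1-\varepsilon$, with probability $1-\mathcal O(2^{-N})$ over $U_0$. This remains true if each partial derivative carries an arbitrary error of size at most $\zeta$.*

The proof is in SM(F).

## VI. Conclusion

For fully expressive QuGANs trained by small simultaneous gradient steps, purity of the target decides whether training converges to equilibrium. For pure targets, the monotonicity (3) replaces the convexity that the circuit parameterization removes. Three questions remain open here: whether optimistic updates converge globally for mixed targets, whether the product-state generator of [3] converges globally, and what survives for circuits of polynomial size.

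## References

[1] S. Lloyd and C. Weedbrook. Quantum generative adversarial learning. *Phys. Rev. Lett.* 121, 040502, 2018.

[2] P.-L. Dallaire-Demers and N. Killoran. Quantum generative adversarial networks. *Phys. Rev. A* 98, 012324, 2018.

[3] Y. Du, M.-H. Hsieh and D. Tao. Efficient online quantum generative adversarial learning algorithms with applications. arXiv:1904.09602.

[4] M. Benedetti, E. Grant, L. Wossnig and S. Severini. Adversarial quantum circuit learning for pure state approximation. arXiv:1806.00463.

[5] P. Braccia, F. Caruso and L. Banchi. How to enhance quantum generative adversarial learning of noisy information. arXiv:2012.05996.

[6] M. Y. Niu et al. Entangling quantum generative adversarial networks. *Phys. Rev. Lett.* 128, 220505, 2022.

[7] D. T. Do, M. Aldridge and D. T. Nguyen. Projected variational quantum extragradient for zero-sum games. arXiv:2604.16466.

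[8] R. Jain and J. Watrous. Parallel approximation of non-interactive zero-sum quantum games. *CCC*, 2009.

[9] F. Vasconcelos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras and M. I. Jordan. A quadratic speedup in finding Nash equilibria of quantum zero-sum games. arXiv:2311.10859.

[10] Y. Su, E.-V. Vlatakis-Gkaragkounis and P. Xiong. Breaking $1/\epsilon$ barrier in quantum zero-sum games: generalizing metric subregularity for spectraplexes. arXiv:2509.21570.

[11] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 1991.

[12] X. You, S. Chakrabarti and X. Wu. A convergence theory for over-parameterized variational quantum eigensolvers. arXiv:2205.12481.

[13] Linear regret for Oja's algorithm under oblivious rank-one rewards. arXiv:2612.14446.

[14] M. P. Wojtkowski. Monotonicity, J-algebra of Potapov and Lyapunov exponents. *Proc. Sympos. Pure Math.* 69, 2001.

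[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.* 176, 2019.

[16] M. Krupa. Bifurcations of relative equilibria. *SIAM J. Math. Anal.* 21, 1990.

[17] J. P. Bailey and G. Piliouras. Multiplicative weights update in zero-sum games. *EC*, 2018.

[18] M. Shub. *Global Stability of Dynamical Systems.* Springer, 1987.

## Appendix: Supplemental Materials

### SM(A) Proof of Lemma 2

Let $\dot Y=\bar QY$ with $Y(0)=W_0^{1/2}$. By (2), $W=YY^\dagger$, and hence $D=Y(I+Y^\dagger Y)^{-1}Y^\dagger$.

Put $S=Y^\dagger JY$. Since $Y$ is invertible, $S$ has one positive eigenvalue $\lambda$ and $d-1$ negative eigenvalues $s_i$. By (3),
$$\dot S=2Y^\dagger(\bar u\oplus\bar\sigma_\perp)Y\succeq0. \tag{5}$$
In particular, $S(t)\succeq S(0)\succeq-W_0$.

*(a)* If $v$ is a unit eigenvector for $\lambda$, then
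$$\dot\lambda\ge2\bar u|\langle e,Yv\rangle|^2\ge2\bar u\lambda .$$
With $y=Y^\dagger e$, we have $I-S=I+Y^\dagger Y-2yy^\dagger$. The matrix determinant lemma gives
$$\det(I-S)=(1-2B)\det(I+W).$$
Thus $B>1/2$ exactly when $\lambda>1$, which proves (a).

*(b)* For a unit vector $x\perp e$, set
$$a=\langle e,Dx\rangle/B,\qquad x'=x-ae,\qquad v=(I+Y^\dagger Y)^{-1}Y^\dagger x'.$$
Then $Yv=Dx'=D'x$. In particular $y^\dagger v=0$, so $(I-S)v=Y^\dagger x'$.

Suppose that $B>1/2$. Then $|a|^2\le|h|^2/B^2\le(1-B)/B\le1$. Since $\lambda>1$, the positive part $R$ of $(I-S)^{-1}$ is its restriction to the negative eigenspace of $S$. Therefore
$$\langle x,D'x\rangle=x'^\dagger Y(I-S)^{-1}Y^\dagger x'\le2x^\dagger YRY^\dagger x+2e^\dagger YRY^\dagger e .$$
Sum over an eigenbasis of $\bar\sigma_\perp$, weighted by its eigenvalues, and use (5):
$$\operatorname{Tr}\bar\sigma D'\le\operatorname{Tr}R\dot S=-\frac d{dt}\sum_i\ln(1-s_i).$$
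The sum lies between $0$ and $\ln\det(I+W_0)$, because $S\succeq-W_0$. Integration proves (b).

*(c)* If $D_0\preceq I/2$, then $S\succeq-I$. For a unit vector $x\perp e$,
$$I+Y^\dagger Y=I+S+2Y^\dagger(I-\rho)Y\succeq2Y^\dagger xx^\dagger Y,$$
which gives $\langle x,Dx\rangle\le1/2$.

For the vector $v$ defined in (b),
$$|D'x|^2=|Yv|^2=-v^\dagger Sv\le\|W_0\||v|^2,\qquad \langle x,D'x\rangle=|v|^2+|Yv|^2 .$$
Hence $D'^2\preceq\frac{\|W_0\|}{1+\|W_0\|}D'=\|D_0\|D'$. ∎

### SM(B) Proof of Lemma 3

Positivity of $\sigma$ and of $D-D^2$ gives $|\xi|^2\le Fu$ and $|h|^2\le B(1-B)$. Put $K=BI-bD_\perp$. Multiplying out the blocks in (1) gives
$$\begin{aligned}
\dot F&=2\kappa\big[F\operatorname{Tr}\sigma_\perp(\bar B-\bar D_\perp)-f\operatorname{Re}\langle\bar h,\xi\rangle\big],\\
\dot B&=2\big[B(1-B)\bar u+b\operatorname{Re}\langle h,\bar\xi\rangle+\langle h,\bar\sigma_\perp h\rangle\big],\\
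\dot\xi&=\kappa\big[(F+\sigma_\perp)\bar h+(\bar D_\perp+\bar B-2\operatorname{Tr}\sigma\bar D)\xi\big],\\
\dot h&=-K\bar\xi+\big[2\langle\bar\xi,h\rangle-b\bar u-(I-2D_\perp)\bar\sigma_\perp\big]h .
\end{aligned}\tag{6}$$
The remaining blocks satisfy
$$\|\dot\sigma_\perp\|_1\le C(u+|\bar h||\xi|),\qquad \|\dot D_\perp\|\le C(\bar u+|h||\bar\xi|). \tag{7}$$

We first control the effect of freezing the opponent. This step does not need $B>1/2$.

**Claim 8.** *For $\eta\le\eta_0$, deleting the bars in (6) changes each term of $\dot F,\dot B$ by $\mathcal O(\eta E)$, and each term of $\dot\xi,\dot h$ by $\mathcal O(\eta\sqrt E)$. Moreover, $|u-\bar u|+F\|\sigma_\perp-\bar\sigma_\perp\|_1\le C\eta E$, and*
$$\dot w\ge\tfrac\kappa2|h|^2-CA-C\eta E. \tag{8}$$

*Proof.* Let $E^*$ be the maximum of $E$ during a round. By (6), $|\dot F|\le CE^*$ and $|\dot\xi|+|\dot h|\le C\sqrt{E^*}$. Writing $\bar u=u+\mathcal O(\eta E^*)$ also gives $|\dot B|\le CE^*$. Hence $|\dot E|\le CE^*$, and $E\ge E^*/2$ throughout the round if $\eta_0$ is small.

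During the round, $F$ and $B$ therefore move by $\mathcal O(\eta E)$, while $\xi$ and $h$ move by $\mathcal O(\eta\sqrt E)$. Also $\|\sigma-\bar\sigma\|_1+\|D-\bar D\|\le C\eta$. These bounds and (7) give all the assertions before (8).

The last two lines of (6) now yield
$$\dot w\ge\kappa F|h|^2-C|\xi|(|h|+|\xi|)-C\eta E .$$
Since $u|h|^2\le A$ and $|\xi|^2\le A$, Young's inequality gives (8). ∎

*Proof of Lemma 3.* Write $\partial_FV=\alpha/\kappa$ and $\partial_BV=\mu$. For $f\le b$, we have $\alpha=\mu=1$. For $f\ge b$,
$$\alpha=(b/f)^{1-\theta},\qquad\mu=(f/b)^\theta,\qquad \alpha f=\mu b .$$
In both cases $b\le\alpha\le1\le\mu$ and $\mu b\le1$.

The first and third terms of $\dot B$ are nonnegative, so for a lower bound we may replace their multiplier $\mu$ by $1$. All remaining coefficients are bounded, and Claim 8 applies.

Put $m=\langle h,\sigma_\perp h\rangle$. Using $\operatorname{Tr}\sigma_\perp D_\perp=m/B+\operatorname{Tr}\sigma D'$, we get
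$$\tfrac12\dot V\ge\Lambda-F\operatorname{Tr}\sigma D'-C\eta E,$$
where
$$\Lambda=\alpha F(Bu-m/B)+B(1-B)u+m+(\mu b-\alpha f)w .$$
Note that $m/B\le(1-B)u$. We show that $\Lambda\ge A/6$.

If $f\ge b$, the last term vanishes and $F\ge1/2$. Hence
$$\Lambda\ge\Big(\frac{b^2}2+\frac{1-b^2}4\Big)u\ge\frac u4\ge\frac A6 .$$

If $f\le b$, then
$$\Lambda=BA+(B-F)(m/B+2w).$$
Put $y=\sqrt{m/B}$. The Cauchy–Schwarz inequality for $\sigma$ gives $|w|\le\sqrt{Fm}\le y\sqrt F$. Therefore
$$m/B+2w\ge y^2-2y\sqrt F\ge-\tfrac23(F+y^2)\ge-\tfrac23(F+1-B).$$
Since $0\le B-F\le Bu$, we obtain $\Lambda\ge BA/3\ge A/6$.

Thus $\dot V\ge A/3-2F\operatorname{Tr}\sigma D'-C\eta E$. By Claim 8, the same bound holds with $\bar\sigma$ in place of $\sigma$. Add $\nu$ times (8), choosing $\nu$ so that the resulting loss in $A$ is at most $A/12$. Then choose $\eta_0$ small enough to absorb the terms $C\eta E$. ∎

### SM(C) Proof of Theorem 1

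Two further claims handle the exceptional limits.

**Claim 9.** *Let $P$ be a projector and $J_P=2P-I$. Suppose that, for $t\ge t_1$,*
$$P\bar DP\succeq\beta(t)P,\qquad (I-P)\bar D(I-P)\preceq\beta(t)(I-P).$$
*If $\sigma(t_1)\succeq vv^\dagger$ and $v^\dagger J_Pv>0$, then*
$$2\kappa\int_{t_1}^t(\beta-\operatorname{Tr}\sigma\bar D)\le-\ln(v^\dagger J_Pv).$$

*Proof.* Let $\dot M=\kappa\bar DM$ with $M(t_1)=I$. The hypotheses say that $J_P\bar D+\bar DJ_P\succeq2\beta J_P$. Hence
$$(Mv)^\dagger J_PMv\ge e^{2\kappa\int\beta}\,v^\dagger J_Pv .$$
The left side is at most $\operatorname{Tr}M\sigma(t_1)M^\dagger=\exp(2\kappa\int\operatorname{Tr}\sigma\bar D)$. ∎

Let $\Phi$ be the map of $(\Psi,D)$ given by one round, or the time-one map if $\eta=0$. It extends smoothly to Hermitian $D$ near $\{0\preceq D\preceq I\}$. It is a local diffeomorphism. For $\eta>0$, this follows because its derivative is within $\mathcal O(\eta)$ of the identity in the norm $|\delta\Psi|+\|\delta D\|$.

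The map $\Phi$ commutes with the compact group $\mathsf G$ generated by the generator's ancilla unitaries and the system unitaries that fix $\rho$. Call a fixed point *unstable* if $d\Phi$ has an eigenvalue of modulus greater than one there.

**Claim 10.** *For any target, the initializations whose iterates converge to the $\mathsf G$-orbit of some unstable fixed point form a null set.*

*Proof.* We use the center-stable manifold theorem [18, Theorem III.7]. It says that an unstable fixed point of a smooth local diffeomorphism has a neighborhood with the following property: all points whose forward iterates stay in it lie in a $C^1$ submanifold of positive codimension.

Let $p$ be unstable. Let $\Sigma$ be a small disc normal to $\mathsf Gp$ at $p$, in an invariant metric. Every $x$ near $p$ can be moved into $\Sigma$ by some $g(x)\in\mathsf G$, with $g$ smooth and $g(p)=1$.

Consider the map $x\mapsto g(\Phi x)\Phi x$ on $\Sigma$. Its derivative at $p$ is the map induced by $d\Phi$ modulo the tangent space of $\mathsf Gp$, on which $d\Phi$ is the identity. So this map is a local diffeomorphism with $p$ unstable.

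Let $Z_p$ be the set of points whose iterates stay in a sufficiently thin invariant tube around $\mathsf Gp$. By the theorem, $Z_p\cap\Sigma$ is null in $\Sigma$. Since $Z_p$ is $\mathsf G$-invariant, it is null by Fubini's theorem in local product coordinates.

Countably many such tubes cover all unstable fixed points. Every initialization in the claim is mapped into one of the corresponding sets $Z_p$ by some power of $\Phi$. Preimages of null sets under local diffeomorphisms are null. ∎

*Proof of Theorem 1.* We first show that $\int E<\infty$.

Suppose that $\int\bar u<\infty$. Since $A\le2u$, Claim 8 gives $\dot w\ge\kappa E/4-C\bar u$, and $w$ is bounded. If instead $\int\bar u=\infty$, Lemma 2(a) gives $B>1/2$ eventually. We then integrate Lemma 3, using Lemma 2(b) and the boundedness of $V+\nu w$. In both cases $E$ is integrable.

The function $E$ is Lipschitz, so $E\to0$. Thus $F(1-F)\to0$, and by continuity $F\to0$ or $F\to1$.

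**The case $F\to0$.** Here $B\to1$, and $F+1-B$ is integrable. Put $q=\operatorname{Tr}\bar\sigma D$. Eventually $q\le\operatorname{Tr}\bar\sigma D'+C(\bar F+|h|^2)$, so $q$ is integrable by Lemma 2(b).

Within a round, (1) gives
$$|\dot q|\le2q+2\sqrt{q(1-B)}\le3q+1-B .$$
The integral of $\operatorname{Tr}\bar\sigma\bar D$ over a round is therefore at most $C$ times that of $q+1-B$. Solving the generator's equation gives $\operatorname{Tr}\sigma\bar D\le e^{2\kappa\eta}\operatorname{Tr}\bar\sigma\bar D$. Hence $\operatorname{Tr}\sigma\bar D$ is integrable, and $\operatorname{Tr}\sigma D\to0$ along the iterates. For $\eta=0$, the last statement uses Lipschitz continuity.

If $\sigma_0\succ0$, then
$$\frac d{dt}\ln\det\sigma=2\kappa(\operatorname{Tr}\bar D-d\operatorname{Tr}\sigma\bar D)$$
has integral $+\infty$. This contradicts $\det\sigma\le1$, so the present case cannot occur.

For a general initialization and $j\ge1$,
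$$\Big|\frac d{dt}\operatorname{Tr}\sigma^j\Big|\le2\kappa j\operatorname{Tr}\sigma\bar D,\qquad \Big|\frac d{dt}\operatorname{Tr}D^j\Big|\le2j(q+1-B).$$
So the spectra of $\sigma$ and $D$ converge. Every limit point of the iterates satisfies $De=e$ and $D\sigma=0$. Such points are fixed, and those with given spectra form one $\mathsf G$-orbit.

At such a point, take a Schmidt term $\sqrt p\,x\otimes v$ of $\Psi$ with $p>0$. For real $a,z$, perturb by
$$\delta\Psi=a\sqrt p\,e\otimes v,\qquad \delta D=z(xe^\dagger+ex^\dagger).$$
This plane is invariant under the linearization of (1), which reads
$$\dot a=\kappa(a+\bar z),\qquad\dot z=-p\bar a-(1+p)z .$$
For $\eta=0$, the coefficient matrix has determinant $-\kappa$, and hence a positive eigenvalue. For $\eta>0$, the restriction of $d\Phi-I$ is this matrix with its rows multiplied by positive numbers. It also has negative determinant and a positive eigenvalue. The point is unstable, and Claim 10 shows that $F\to0$ occurs only on a null set.

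**The case $F\to1$.** Now $u+|h|^2$ is integrable. By (6) and (7), $B$ and $D_\perp$ converge, while $h\to0$. Hence $(\sigma,D)\to(\rho,D_\infty)$ with $D_\infty e=B_\infty e$. This is a Nash equilibrium unless $\Gamma=\|D_\infty\|-B_\infty$ is positive.

Suppose that $\Gamma>0$ and $\sigma_0\succ0$. Apply Claim 9 at a late time to the top eigenprojector of $D_\infty$, with $\beta$ strictly between its two largest distinct eigenvalues. Since $\operatorname{Tr}\sigma\bar D\to B_\infty<\beta$, we get a contradiction.

For a general initialization with $\Gamma>0$, let $x$ be a top eigenvector of $D_\infty$. Perturb the fixed point $(e\otimes v,D_\infty)$ by $\delta\Psi=a\,x\otimes v$ and $\delta D=z(xe^\dagger+ex^\dagger)$. Then
$$\dot a=\kappa(\Gamma a+\bar z),\qquad\dot z=-k\bar a,\qquad k=\langle x,Kx\rangle\ge0 .$$
On this plane, $d\Phi$ has determinant at least $e^{\kappa\Gamma\eta}$ if $\eta>0$, and equal to $e^{\kappa\Gamma}$ if $\eta=0$. The point is unstable, and Claim 10 completes the proof. ∎

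### SM(D) Proof of Theorem 4

**Initial phase.** By (6),
$$|\dot F|\le C(F+|\bar h|^2),\qquad \tfrac d{dt}|h|^2\le C(\bar F+|h|^2).$$
Since $h(0)=0$, Gronwall's inequality for the running maximum gives $F(t)\le F_0e^{Ct}$. If $F_0\le c$, then $F\le1/2$ on $[0,4]$.

Here $\lambda_0=1/11$ and $e^3>11$, so Lemma 2(a) gives $B>1/2$ from time $3$ on. Lemma 2(c) gives $D_\perp\preceq I/2$ and $2F\operatorname{Tr}\sigma D'\le Fu/6\le A/6$. Integrating Lemma 3, we obtain
$$\int_4^\infty E\,dt\le C. \tag{9}$$

For $t\ge4$, Claim 9 applies with $P=\rho$ and $\beta=\bar B$. Moreover,
$$\bar B-\operatorname{Tr}\sigma\bar D\ge(\bar B-\tfrac12)u-2|\bar h||\xi|\ge u/2-CE .$$
So whenever $t_1\ge4$, $\sigma(t_1)\succeq vv^\dagger$ and $v^\dagger Jv>0$,
$$\int_{t_1}^\infty u\,dt\le C-C\ln(v^\dagger Jv). \tag{10}$$

**Escape from low fidelity.** We find $t_1\le C\ell$ for which the right side of (10) is at most $C\ell$. In case (ii), take $t_1=4$ and $v=\sqrt{\lambda_{\min}(\sigma(4))}\,e$. This works because $\lambda_{\min}(\sigma(4))\ge e^{-8\kappa}\lambda_{\min}(\sigma_0)$.

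In case (i), the dynamics stays in the real plane spanned by $e$ and the initial vector, with a suitable choice of phase. Restrict all matrices to this plane, with $e$ as first basis vector. Write
$$\sigma=xx^\top,\qquad x=(\sin\phi,\cos\phi),\qquad r=\langle dx/d\phi,Dx\rangle .$$
Initially $r=0$ and $\sin\phi=\sqrt{F_0}$. Equation (1) gives
$$\dot\phi=\kappa r+\mathcal O\big(\eta(|\phi|+|r|)\big),\qquad \dot r=k\sin\phi\cos\phi+\mathcal O(|r|+\eta|\phi|),$$
where $k=\operatorname{Tr}D-2\det D=\operatorname{Tr}W/\det(I+W)$. The errors from freezing have this form because the exact right sides are smooth and vanish when $\phi,r,\bar\phi,\bar r$ all vanish.

Since $\det W=1/121$, we have $\operatorname{Tr}W\ge2/11$ and $k\ge1/7$. While $0<\phi\le\pi/3$, the ratio $z=r/\phi$ therefore satisfies
$$\dot z\ge c-C(|z|+z^2).$$
It stays nonnegative, and after a bounded time it stays above a positive constant. For small $\eta_0$, the angle $\phi$ thus loses at most a constant factor at first and then grows exponentially. It reaches $\pi/3$ at some time $t_1\in[4,C\ell]$. Take $v=x(t_1)$, for which $v^\dagger Jv=1/2$.

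**Final phase.** Put $\mathcal R=u+|h|^2$. By (9) and (10), $\mathcal R$ falls below any prescribed positive constant at some time in $[4,C\ell]$.

While $\mathcal R$ is small, $D_\perp\preceq(1/12+2|h|^2)I$, so $B-D_\perp\succeq I/4$. Also $I/2\preceq K\preceq I$ and $\|\dot K\|\le C\mathcal R$. By (6) and Claim 8,
$$\dot u/\kappa\le-u/2+2w+C(\mathcal R+\eta)\mathcal R,$$
$$\frac d{dt}\langle h,K^{-1}h\rangle\le-2w+C(\mathcal R+\eta)\mathcal R .$$
For a small constant $\nu'>0$, set
$$\mathcal U=u/\kappa+\langle h,K^{-1}h\rangle-\nu'w .$$
Then $c\mathcal R\le\mathcal U\le C\mathcal R$. The two inequalities above and (8) give $\dot{\mathcal U}\le-c\,\mathcal U$ when $\mathcal R$ and $\eta_0$ are small. A small sublevel set of $\mathcal U$ is therefore invariant, and $u(t)\le e^{C\ell-ct}$ follows.

**Random initialization.** Markov's inequality gives $\Pr[F_0>c]=\mathcal O(1/d)$. If $N_a=0$, then $\Pr[F_0\ge s]=(1-s)^{d-1}$, so $\Pr[F_0<d^{-2}]\le1/d$.

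If $N_a=N$, then $\sigma_0$ is uniform on the density matrices. Those with $\lambda_{\min}\ge s$ form a copy of this convex body scaled by $1-ds$. Hence
$$\Pr[\lambda_{\min}<d^{-4}]=1-(1-d^{-3})^{d^2-1}\le1/d .$$
In both cases $\ell=\mathcal O(N)$ with the stated probability. ∎

### SM(E) Proof of Theorem 5

Suppose that the iterates converge to a Nash equilibrium $(\rho,D_\infty)$, and put $\beta=\|D_\infty\|$. Then $D_\infty\rho=\beta\rho$. Since $\bar Q\to0$, we have $D(t)\to D_\infty$ between rounds as well.

View $\Psi$ as a $d\times2^{N_a}$ matrix $X$, so that $\sigma=XX^\dagger$. The iterates approach the orbit, under ancilla unitaries, of a fixed point $(X_\infty,D_\infty)$ with $X_\infty X_\infty^\dagger=\rho$. Conservation of $\det W$ excludes $D_\infty=0$ and $D_\infty=I$. In particular, $\beta>0$.

**The case $\beta<1$.** Take orthonormal eigenvectors $x_1,x_2$ of $\rho$ with eigenvalues $p_1,p_2>0$. Put $Z=x_1x_2^\dagger+x_2x_1^\dagger$. On the perturbations $\delta X=aZX_\infty$ and $\delta D=zZ$, the map $d\Phi$ acts by
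$$\begin{pmatrix}1&\kappa\eta\\-2\eta\beta(1-\beta)(p_1+p_2)&1\end{pmatrix}.$$
Its determinant exceeds one. By Claim 10, this case occurs only on a null set.

**The case $\beta=1$.** We show that this case is impossible. For $D$ near $D_\infty$, let $P(D)$ be the spectral projector onto its eigenvalues near $1$, and let $R(D)=I-P(D)$. By (2) and $\operatorname{Tr}\bar Q=0$,
$$\frac d{dt}\ln\det\big(W|_{\operatorname{ran}P}\big)=2\operatorname{Tr}P\bar Q=2\operatorname{Tr}R(\bar\sigma-\rho)\le2\|R\bar X\|_2^2 . \tag{11}$$
The determinant tends to infinity. To get a contradiction, it suffices to show that the right side decays geometrically.

Near the limiting orbit, the set
$$\mathcal M=\{(X,D):R(D)X=0,\ R(D)\rho=0\}$$
is a smooth submanifold. Rounds that start on $\mathcal M$ stay on it, because $R(D)$ then commutes with $\bar D$ and $\bar Q$.

We compute the linearization normal to $\mathcal M$ at $(X_\infty,D_\infty)$. Let $x$ run over an eigenbasis of $D_\infty$ for the eigenvalues $1-\Gamma<1$. Let $v$ run over an eigenbasis of $X_\infty^\dagger X_\infty$, with eigenvalues $p\in[0,1]$. Coordinates on the normal space are
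$$a=x^\dagger\delta X\,v,\qquad z=\Gamma^{-1}x^\dagger\delta D\,X_\infty v,$$
where $z$ is present only when $p>0$. Since $x^\dagger X_\infty=0$, linearizing (1) gives
$$\dot a=\kappa\Gamma(\bar z-a),\qquad\dot z=-p\bar a .$$

Put $s=1-e^{-\kappa\Gamma\eta}\in(0,1)$. If $p=0$, one round multiplies $a$ by $1-s$. If $p>0$, it acts on $(a,z)$ by
$$\begin{pmatrix}1-s&s\\-\eta p&1\end{pmatrix}.$$
The determinant $1-s(1-\eta p)$ lies in $(0,1)$, and the characteristic polynomial is positive at $\pm1$. Both eigenvalues therefore lie strictly inside the unit circle.

Consequently, some fixed power of $\Phi$ halves the distance to $\mathcal M$ near $(X_\infty,D_\infty)$. By symmetry, it does so near the whole limiting orbit. The distance of the iterates to $\mathcal M$ thus decays geometrically. During a round, $\|R\bar X\|_2$ is at most a fixed multiple of the distance at the start of that round. This contradicts (11) and proves the first assertion.

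**Full-rank targets.** Suppose that $\rho\succ0$ and that the generated states converge to $\rho$. One round maps $\sigma$ to a multiple of $e^{\kappa\eta D}\sigma e^{\kappa\eta D}$. Every limit point $D$ of the discriminators therefore satisfies
$$(\rho^{1/2}e^{\kappa\eta D}\rho^{1/2})^2\propto\rho^2 .$$
By uniqueness of positive square roots, $D$ is scalar. The conserved value of $\det W$ determines the scalar. So the pair converges to a Nash equilibrium, and the first assertion applies. ∎

### SM(F) Proof of Theorem 7

Give each step of (4) duration $\tau$, and interpolate the parameters linearly. Consider either player, with the pair $(\Pi,H)$ of Section II, on a register of dimension $n\in\{d,2d\}$.

Let $P_l$ be the Pauli string $P$ in block $l$, conjugated by all gates to its left. Then
$$\dot\Pi=-i\Big[\sum_{l,P}\dot\vartheta_{l,P}P_l,\ \Pi\Big],\qquad \partial_{l,P}\operatorname{Tr}\Pi H=i\operatorname{Tr}P_l[H,\Pi].$$
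By (4), $\dot\vartheta_{l,P}$ equals $1/(nL)$ times this partial derivative, evaluated at the start of the step and perturbed by at most $2\zeta$.

For both players, $\|[H,\Pi]\|_1\le4$. Taking $\zeta\le1$, we get $|\dot\vartheta_{l,P}|\le C/(nL)$. The absolute angles in one block therefore sum to at most $Cnt/L$ at time $t$. The whole circuit moves by at most $Cn\tau$ during one step.

Replace each $P_l$ by the conjugate of $P$ under the complete blocks to its left. This changes it by $\mathcal O(nt/L)$ in norm. Within each block, the new operators form a unitary conjugate of the Pauli basis, which satisfies $\sum_P\operatorname{Tr}(PZ)P=nZ$. Hence
$$\Big\|\sum_{l,P}\dot\vartheta_{l,P}P_l-i[H,\Pi]\Big\|\le C\Delta(t),\qquad\Delta(t)=\frac{d^2t}L+d^2\tau+d\zeta .$$

Thus $(\sigma,D)$ follows the flow induced by (1), with $\kappa=1$ and $\eta=0$, up to a velocity error $C\Delta(t)$ in the norm $\|\delta\sigma\|_1+\|\delta D\|$. The vector field is $C$-Lipschitz in this norm. By Gronwall's inequality, the distance from the exact flow is at most $Ce^{Ct}\Delta(t)$.

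By Theorem 4, the exact flow has infidelity at most $\varepsilon/2$ at an integer time $t_*=\mathcal O(N+\log(1/\varepsilon))$, with probability $1-\mathcal O(2^{-N})$. Since $e^{Ct_*}=\mathrm{poly}(d/\varepsilon)$, we can choose integers $L$, $1/\tau$ and $1/\zeta$ of size $\mathrm{poly}(d/\varepsilon)$ so that $Ce^{Ct_*}\Delta(t_*)\le\varepsilon/2$. Taking $T=t_*/\tau$ completes the proof. ∎
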